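# Port-Hamiltonian Systems with a Fixed Interface: A Short Proof of the Generation Theorem

Claude

*Autonomous unpublished manuscript*

## Summary

This paper concerns two linear systems of two conservation laws on adjacent bounded intervals, coupled by a fixed interface. The energy is given by a bounded coercive operator. Kilian proved that the associated port-Hamiltonian operator generates a contraction semigroup if the interface constant satisfies $r\ge 0$ and the boundary matrix $W_B$ has full rank with $W_B\Sigma W_B^\top\ge 0$. We give a short proof of this theorem in full generality. It uses the Lumer-Phillips theorem, one Neumann series, and two dimension counts.

The known converse and the energy-conserving case follow in a few lines. We also give a short proof of exponential stability when, in addition, the energy is given by a matrix function that is Lipschitz on each interval and $W_B\Sigma W_B^\top>0$.

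## 1 Introduction

### 1.1 Background

A linear port-Hamiltonian system on an interval can exchange energy with its surroundings through its end points. The boundary conditions under which it generates a contraction semigroup were described by Le Gorrec, Zwart, and Maschke [9]. The standard reference for first-order systems is Jacob and Zwart [5, Theorem 7.2.4].

In his thesis on moving interfaces, Kilian [7] studied two such systems joined at an interior point. His central result [7, Theorem 5.14] states that, for a fixed interface, passive boundary and interface conditions yield a contraction semigroup. Several routes lead to this result.

- The proof in [7] adapts the one in [5]. It reduces to the energy operator $\mathcal Q=I$ and factorizes the boundary matrix, quoting three lemmas for this purpose [5, Lemmas 7.2.3, 7.3.1, 7.3.2]. It then solves the resolvent equation by variation of constants and carries the solution across the interface, with separate computations for $r>0$ and $r=0$.
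- Kilian, Maschke, Mironchenko, and Wirth [8] rescale one interval and stack the two systems into one with four components. They then invoke the generation theory of [5], whose proof contains the three lemmas and the variation of constants. They also obtain the converse.
- There are general frameworks for such operators. Picard, Trostorff, Watson, and Waurick [12] transform them by congruences into the derivative on reference intervals, parametrize the boundary conditions by contractions, and compute the adjoint. Wegner [13] uses boundary triplets.

Our proof needs no reduction to $\mathcal Q=I$, no factorization of $W_B$, no fundamental matrix, no transformation of the intervals, no adjoint operator, and no case distinction. It rests on the fact that the Lumer-Phillips theorem asks for the range condition at only one $\lambda>0$. For small $\lambda$, the integrated resolvent equation is a small perturbation of the invertible operator $\mathcal Q$, however rough $\mathcal Q$ may be. What remains are four linear equations for four constants of integration.

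We prove the following.

- For bounded coercive $\mathcal Q$, $r\ge0$, $\operatorname{rank}W_B=2$, and $W_B\Sigma W_B^\top\ge0$, the operator generates a contraction semigroup, see Theorem 3.2. This is [7, Theorem 5.14].
- These conditions on $r$ and $W_B$ are necessary. If they hold with $r=0$ and $W_B\Sigma W_B^\top=0$, then energy is conserved, see Corollary 3.4.
- If $\mathcal Q$ is a coercive matrix function that is Lipschitz on each side of the interface, $r\ge0$, and $W_B\Sigma W_B^\top>0$, then the semigroup is exponentially stable, see Theorem 4.1. This contains [7, Theorem 5.19].

The contribution lies in the proofs, and their individual ingredients have precedents. Using dissipativity to show that a square linear system is solvable is an idea from [5], also used in [7]. Lemma 3.1 is known [5, Section 7.3], and we prove it by the classical inertia argument for indefinite forms, cf. [3]. Solving an integrated differential equation by a Neumann series is classical as well. Jagt and Peet [6] also examine the Lumer-Phillips range condition through integral operators, and test it by operator inequalities. The multiplier method of Section 4 has been applied to systems without an interface in [1, 2, 10].

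### 1.2 Outline of this Paper

**Section 2** states the semigroup theorem we use and defines the operator. **Section 3** proves the generation theorem. **Section 4** treats exponential stability and is not needed for Section 3. **Section 5** concludes.

## 2 Some Background

### 2.1 Contraction Semigroups

A linear operator $A\colon D(A)\subset Z\to Z$ on a real Hilbert space $Z$ is *dissipative* if $\langle Ax,x\rangle_Z\le0$ for all $x\in D(A)$. We quote one result from semigroup theory.

**Theorem 2.1 (Lumer-Phillips; Theorems 1.4.3 and 1.4.6 in [11]).** *The operator $A$ generates a strongly continuous contraction semigroup $(T(t))_{t\ge0}$ on $Z$ if and only if it is dissipative and $\lambda I-A$ is surjective for some $\lambda>0$.*

In this case the Cauchy problem $\dot x=Ax$, $x(0)=x_0$, is well-posed. That is, $D(A)$ is dense, and for $x_0\in D(A)$ the function $T(\cdot)x_0\in\mathcal C^1([0,\infty),Z)$ is the unique classical solution, with values in $D(A)$ and continuous dependence on $x_0$ [4, Section II.6].

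### 2.2 The Port-Hamiltonian Operator

Let $a<0<b$, let the interface be located at $z=0$, and put $X=L^2([a,b],\mathbb R^2)$. Let $\mathcal Q\in\mathcal L(X)$ be *coercive*, that is, self-adjoint with $\mathcal Q\ge mI$ for some $m>0$. In particular, $\mathcal Q$ is boundedly invertible. The *energy space* is $X$ with the equivalent inner product

$$\langle x,y\rangle_{\mathcal Q}=\tfrac12\langle x,\mathcal Qy\rangle_{L^2}.$$

In [7], $\mathcal Q$ is multiplication by a bounded measurable matrix function. We do not need this before Section 4.

Let $\mathbf H$ be the space of all $e=(e_1,e_2)\in X$ whose restrictions to $(a,0)$ and $(0,b)$ belong to $H^1$. We write $e'$ for the derivative taken separately on these two intervals. Put

$$P_1=\begin{bmatrix}0&-1\\-1&0\end{bmatrix},\qquad \Sigma=\begin{bmatrix}0&I\\ I&0\end{bmatrix}\in\mathbb R^{4\times4},\qquad q(v)=v^\top\Sigma v\quad(v\in\mathbb R^4).$$

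Both matrices are symmetric, and $P_1^2=I$, $\Sigma^2=I$. For $e\in\mathbf H$, the boundary port variables and the interface effort are

$$w_e=\begin{bmatrix}f_\partial\\ e_\partial\end{bmatrix}=\frac1{\sqrt2}\begin{bmatrix}P_1\big(e(b)-e(a)\big)\\ e(b)+e(a)\end{bmatrix},\qquad e_I=e_1(0^-)-e_1(0^+).$$

Fix $W_B\in\mathbb R^{2\times4}$ and $r\in\mathbb R$. The boundary and interface conditions are

$$W_Bw_e=0,\qquad e_2(0^-)=re_I,\qquad e_2(0^+)=re_I. \tag{2.1}$$

These are four scalar linear equations. We write them as $\mathcal Be=0$ with a linear map $\mathcal B\colon\mathbf H\to\mathbb R^4$. The port-Hamiltonian operator is

$$D(A)=\{x\in X\mid \mathcal Qx\in\mathbf H,\ \mathcal B\mathcal Qx=0\},\qquad Ax=P_1(\mathcal Qx)'. \tag{2.2}$$

This is the operator $A_{\mathcal Q_0}$ of [7, Subsection 5.4.2]. Indeed, the operator $\mathcal J_0$ used there acts as $e\mapsto P_1e'$ on those $e\in\mathbf H$ for which $e_2$ is continuous at $0$. The last two equations in (2.1) express this continuity together with the relation $f_I=re_I$, where $f_I=e_2(0)$.

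## 3 Generation of a Contraction Semigroup

In this section, we prove the main theorem. We first read off the sign of the boundary power from $W_B$.

**Lemma 3.1.** *Let $W\in\mathbb R^{2\times4}$ have rank $2$ and satisfy $W\Sigma W^\top\ge0$. Then $q(w)\le0$ for all $w\in\ker W$.*

*Proof.* Let $w\in\ker W$, and consider $v=\Sigma W^\top\xi+sw$ with $\xi\in\mathbb R^2$ and $s\in\mathbb R$. The requirement $\Sigma v=-v$ consists of two homogeneous linear equations in three unknowns, so it has a solution $(\xi,s)\neq0$. For this solution, $\Sigma^2=I$ and $Ww=0$ give

$$-\|v\|_2^2=q(v)=\xi^\top W\Sigma W^\top\xi+s^2q(w). \tag{3.1}$$

If $q(w)>0$, then (3.1) forces $s=0$ and $v=0$. Hence $W^\top\xi=0$, and so $\xi=0$ by the rank assumption. This is a contradiction. ∎

**Theorem 3.2 (Theorem 5.14 in [7]).** *Let $\mathcal Q\in\mathcal L(X)$ be coercive, let $r\ge0$, and let $W_B\in\mathbb R^{2\times4}$ have rank $2$ and satisfy $W_B\Sigma W_B^\top\ge0$. Then the operator $A$ in (2.2) generates a contraction semigroup on $(X,\|\cdot\|_{\mathcal Q})$. In particular, the Cauchy problem $\dot x=Ax$, $x(0)=x_0$, is well-posed.*

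*Proof.* We verify the two conditions of Theorem 2.1.

*Step 1: Dissipativity.* Let $x\in D(A)$ and $e=\mathcal Qx$. We have $e^\top P_1e'=-(e_1e_2)'$ and $q(w_e)=[e^\top P_1e]_a^b=-2[e_1e_2]_a^b$. Integrating over the two intervals and using (2.1), we obtain

$$2\langle Ax,x\rangle_{\mathcal Q}=-[e_1e_2]_a^b-(e_1e_2)(0^-)+(e_1e_2)(0^+)=\tfrac12q(w_e)-re_I^2. \tag{3.2}$$

This is nonpositive by Lemma 3.1 and $r\ge0$.

*Step 2: The range condition.* Define $K\in\mathcal L(X)$ by

$$(Kg)(z)=P_1\int_0^zg(s)\,ds,$$

so that $Kg\in\mathbf H$ and $P_1(Kg)'=g$. Fix $\lambda>0$ with $\lambda\|\mathcal Q^{-1}K\|_{\mathcal L(X)}<1$. Then $\mathcal Q-\lambda K$ is invertible by the Neumann series.

Let $C\subset\mathbf H$ be the four-dimensional space of functions that are constant on each of the two intervals. Given $y\in X$, put

$$x_c=(\mathcal Q-\lambda K)^{-1}(c-Ky),\qquad c\in C.$$

Then $\mathcal Qx_c=c+K(\lambda x_c-y)$ lies in $\mathbf H$, and differentiation gives

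$$\lambda x_c-P_1(\mathcal Qx_c)'=y. \tag{3.3}$$

It remains to choose $c$ with $\mathcal B\mathcal Qx_c=0$.

The affine map $C\to\mathbb R^4$, $c\mapsto\mathcal B\mathcal Qx_c$, is injective. Indeed, if $c$ and $\tilde c$ have the same image, then $x=x_c-x_{\tilde c}$ lies in $D(A)$, and $Ax=\lambda x$ by (3.3). Step 1 yields $x=0$, whence $c-\tilde c=(\mathcal Q-\lambda K)x=0$.

Since $\dim C=4$, the map is also surjective, so it vanishes at some $c$. For this $c$, we have $x_c\in D(A)$ and $(\lambda I-A)x_c=y$. ∎

**Remark 3.3.** The two cases in [7] arise from solving the interface relation for $e_1(0^+)$, which requires division by $r$. Here the values $e(0^-)$ and $e(0^+)$ are both unknowns, namely the two values of $c$. Apart from dissipativity, Step 2 uses only that $\mathcal B$ is linear and has four components.

The same computations give the converse, due to [8], and the conservative case [7, Corollary 5.15].

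**Corollary 3.4.** *Let $\mathcal Q\in\mathcal L(X)$ be coercive, $r\in\mathbb R$, and $W_B\in\mathbb R^{2\times4}$.*

*(i) If $A$ generates a contraction semigroup on $(X,\|\cdot\|_{\mathcal Q})$, then $r\ge0$, $\operatorname{rank}W_B=2$, and $W_B\Sigma W_B^\top\ge0$.*

*(ii) If $r=0$, $\operatorname{rank}W_B=2$, and $W_B\Sigma W_B^\top=0$, then the semigroup generated by $A$ preserves $\|\cdot\|_{\mathcal Q}$.*

*Proof.* Ad (i): Identity (3.2) holds for all $r$ and $W_B$, and $A$ is dissipative. By choosing $e$ affine on each interval, we can prescribe $w_e\in\ker W_B$ and $e_I\in\mathbb R$ independently while satisfying (2.1). Hence $r\ge0$ and $q\le0$ on $\ker W_B$. In particular, $\ker W_B$ meets the plane $\{v\mid\Sigma v=v\}$ only in $0$, so $\operatorname{rank}W_B=2$.

Let the rows of $N\in\mathbb R^{2\times4}$ form a basis of $\ker W_B$. Then $N(-\Sigma)N^\top\ge0$. The proof of Lemma 3.1 applies unchanged with $-\Sigma$ in place of $\Sigma$. It shows that $q\ge0$ on $\ker N=\operatorname{ran}W_B^\top$, which means $W_B\Sigma W_B^\top\ge0$.

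Ad (ii): The plane $\operatorname{ran}(\Sigma W_B^\top)$ is contained in the plane $\ker W_B$ and therefore equals it. Since $q(\Sigma W_B^\top\xi)=\xi^\top W_B\Sigma W_B^\top\xi=0$, the right-hand side of (3.2) vanishes. Thus $\|T(t)x_0\|_{\mathcal Q}$ is constant in $t$ for $x_0\in D(A)$, and by density for all $x_0\in X$. ∎

## 4 Exponential Stability

In this section, we turn to the stability results [7, Theorems 5.18 and 5.19], which are derived there from energy estimates in the spatial direction. We use a single Lyapunov function instead. Its weight vanishes at $z=0$, so no interface terms appear. We impose the following assumption.

**(A)** $\mathcal Q$ is multiplication by a symmetric matrix function with $\mathcal Q(z)\ge mI$ that is Lipschitz continuous on $[a,0)$ and on $(0,b]$.

This includes the piecewise $\mathcal C^1$ coefficients of [7]. Note that $\|w_e\|_2^2=\|e(a)\|_2^2+\|e(b)\|_2^2$ for $e\in\mathbf H$.

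**Theorem 4.1.** *Let (A) and the assumptions of Theorem 3.2 hold. Suppose that, for some $k>0$,*

$$\langle Ax,x\rangle_{\mathcal Q}\le-k\|w_{\mathcal Qx}\|_2^2,\qquad x\in D(A). \tag{4.1}$$

*Then there is $\alpha>0$ such that $\|T(t)x_0\|_{\mathcal Q}\le\sqrt3\,\mathrm e^{-\alpha t}\|x_0\|_{\mathcal Q}$ for all $t\ge0$ and $x_0\in X$. Condition (4.1) holds whenever $W_B\Sigma W_B^\top>0$.*

*Proof.* Choose $\kappa\ge1$ with $\pm\mathcal Q'(z)\le(\kappa-1)\mathcal Q(z)$ almost everywhere, and put $\mu(z)=\sinh(\kappa z)$. Since $|\sinh|\le\cosh$, we have

$$\mu'\mathcal Q-\mu\mathcal Q'\ge\cosh(\kappa z)\,\mathcal Q\ge\mathcal Q.$$

Define

$$F(x)=\frac12\int_a^b\mu\,x^\top P_1x\,dz,\qquad \gamma=\frac1m\max_{[a,b]}|\mu|,$$

so that $|F(x)|\le\gamma\|x\|_{\mathcal Q}^2$.

Let $x_0\in D(A)$ and $x=T(\cdot)x_0$. By (A), $x(t)\in\mathbf H$, and $2x^\top(\mathcal Qx)'=(x^\top\mathcal Qx)'+x^\top\mathcal Q'x$. We integrate by parts on both intervals, using $\mu(0)=0$ and $x^\top\mathcal Qx\le\frac1m\|\mathcal Qx\|_2^2$. This gives

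$$\begin{aligned}\frac d{dt}F(x)&=\int_a^b\mu\,x^\top(\mathcal Qx)'\,dz\\&=\frac12\big[\mu\,x^\top\mathcal Qx\big]_a^b-\frac12\int_a^bx^\top(\mu'\mathcal Q-\mu\mathcal Q')x\,dz\\&\le\frac\gamma2\|w_{\mathcal Qx}\|_2^2-\|x\|_{\mathcal Q}^2.\end{aligned}$$

Put $\epsilon=\min\{k,\frac12\}/\gamma$ and $V=\|x\|_{\mathcal Q}^2+\epsilon F(x)$. Then $\frac12\|x\|_{\mathcal Q}^2\le V\le\frac32\|x\|_{\mathcal Q}^2$, and (4.1) yields

$$\dot V\le-\epsilon\|x\|_{\mathcal Q}^2\le-\tfrac{2\epsilon}3V.$$

This proves the estimate with $\alpha=\epsilon/3$ for $x_0\in D(A)$, and by density for all $x_0\in X$.

Finally, let $W_B\Sigma W_B^\top>0$, and let $w\in\ker W_B$ satisfy $q(w)\ge0$. Then (3.1) with $W=W_B$ forces $\xi=0$ and $v=0$. Hence $s\ne0$ and $w=0$. Thus $q$ is negative definite on $\ker W_B$, and (4.1) follows from (3.2). ∎

## 5 Conclusions

For a fixed interface and a bounded coercive energy operator, the generation theorem comes down to two counts. Two equations in three unknowns turn the condition on $W_B$ into the sign of the boundary power. Four equations for four constants of integration turn dissipativity into the range condition. We have not addressed the well-posedness of the moving interface problem raised in [7].
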